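\documentclass[conference,letterpaper,11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\def\F{\mathbb{F}}
\def\aL{\alpha_{\mathrm{lin}}}
\def\TL{\Theta_{\mathrm{lin}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Linear Shannon Capacity of Cayley Graphs\\ via Dimension Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear Shannon capacity of a graph on a finite field $\F_q$ measures how much can be transmitted with zero error by $\F_q$-linear codes. For the additive Cayley graph of a symmetric set $S\subseteq\F_q\setminus\{0\}$, it is at most $q^{1-|S|/(q-1)}$. Calderbank, Frankl, Graham, Li and Shepp deduced this from Jamison's covering theorem, and Guruswami and Riazanov from the uniqueness of low-degree extensions.

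\smallskip
We prove the same bound, for all such $q$ and $S$, with one dimension count and no auxiliary lemma. The proof uses only the identity $t^q=t$ and the fact that $k$ vectors span a space of dimension at most $k$. It shows that the bound for linear codes is the classical rank bound for general codes, with the monomials counted in the message symbols instead of the codeword symbols.
\end{abstract}

\section{Introduction}

The $n$-th strong power $G^n$ of a graph $G$ has the words of $V(G)^n$ as its vertices. Two distinct words are adjacent when their letters are equal or adjacent in every position. If the edges of $G$ join the letters that a channel may confuse, then the independent sets of $G^n$ are the zero-error codes of length $n$. Their growth is measured by the Shannon capacity~\cite{Shannon}
\[ \Theta(G)=\sup_n \sqrt[n]{\alpha(G^n)}, \]
where $\alpha$ is the independence number. For the $5$-cycle, Lov\'asz~\cite{Lovasz} showed that $\Theta(C_5)=\sqrt5$, a value attained by the linear code $\{(z,2z): z\in\F_5\}$.

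This paper concerns the analogous quantity $\TL(G)$, in which only linear codes are allowed. The main theorem of Guruswami and Riazanov~\cite{GR} (Theorem~\ref{thm:main} below) states that $\TL(G)\le q^{1-|S|/(q-1)}$ when $G$ is the Cayley graph of a symmetric set $S\subseteq\F_q\setminus\{0\}$ in the additive group of $\F_q$. They prove it by computing the remainder of a polynomial modulo an ideal, with the help of a uniqueness lemma for interpolation on a grid. As they point out, the bound goes back to Calderbank, Frankl, Graham, Li and Shepp~\cite[Corollary~2.1]{CFGLS}. That proof rests on a theorem of Jamison~\cite{Jamison}, whose hyperplane case has a short proof by Brouwer and Schrijver~\cite{BS}.

Our contribution is a simpler proof of this known theorem. A zero-error linear code of dimension $m$ supplies $q^m$ linearly independent functions of low degree on $\F_q^m$. There are only $q^m$ monomials with all exponents below $q$, so all of them are needed to span these functions. Hence even the last one, of degree $m(q-1)$, has low degree, and this is the bound.

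The ingredients are classical. Attaching linearly independent polynomials to the words of a zero-error code is the polynomial form, due to Alon~\cite{Alon}, of the rank bound of Haemers~\cite{Haemers}. The closest earlier argument is that of Blokhuis~\cite{Blokhuis}, who used the same products as we do, over $\F_3$, to bound general codes for the cyclic triangle. Matching $q^m$ monomials against $q^m$ points is the textbook proof that interpolation on $\F_q^m$ is unique. It is also known that the indicator of a point has maximal degree because its translates span all functions (compare~\cite{AM}). What we add is the observation that Blokhuis's count, made in the message symbols, already proves Theorem~\ref{thm:main}.

Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:comparison} compares it with the other routes to the theorem, and records what the same count gives for nonlinear codes inside a subspace. We do not address the question, raised in~\cite{GR}, of improving the bound for odd cycles.

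\section{Upper bound via dimension counting}
\label{sec:proof}

Throughout, $q$ is a prime power.

\begin{defin}[\cite{CFGLS,GR}]
Let $G$ be a graph with vertex set $\F_q$. We write $\aL(G^n)$ for the maximum size of an $\F_q$-subspace of $\F_q^n$ that contains no edge of $G^n$. The \emph{linear Shannon capacity} of $G$ is
\[ \TL(G)=\sup_{n\ge1}\sqrt[n]{\aL(G^n)}. \]
\end{defin}

Call $S\subseteq\F_q\setminus\{0\}$ \emph{symmetric} if $S=-S$. The Cayley graph $\Gamma(\F_q,S)$ then joins two elements of $\F_q$ exactly when their difference belongs to $S$.

\begin{thm}[Main]
\label{thm:main}
For every prime power $q$ and every symmetric set $S\subseteq\F_q\setminus\{0\}$,
\[ \TL\big(\Gamma(\F_q,S)\big)\le q^{1-\frac{|S|}{q-1}}. \]
\end{thm}

\begin{IEEEproof}
Put $D=\F_q\setminus(S\cup\{0\})$. Take an $m$-dimensional subspace that contains no edge of $\Gamma(\F_q,S)^n$, and write it as $\{Az: z\in\F_q^m\}$, where $A$ is an $n\times m$ matrix of rank $m$. For $u\in\F_q^m$ let
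\[ P_u(z)=\prod_{i=1}^n\prod_{d\in D}\big((Az-Au)_i-d\big), \]
a polynomial in $z_1,\dots,z_m$ of degree at most $n|D|$.

If $z\ne u$, the codewords $Az$ and $Au$ are distinct and non-adjacent, so some coordinate of $Az-Au$ lies in $D$, and $P_u(z)=0$. But $P_u(u)\neq0$, as $0\notin D$. Hence the $q^m$ functions $P_u\colon\F_q^m\to\F_q$ are linearly independent.

Since $t^q=t$ on $\F_q$, any exponent that is at least $q$ can be lowered by $q-1$ without changing a function. So the functions $P_u$ lie in the span of the monomials $z_1^{e_1}\cdots z_m^{e_m}$ with $e$ in the set
\[ E=\Big\{e\in\{0,\dots,q-1\}^m:\ \sum_j e_j\le n|D|\Big\}. \]
Therefore $|E|\ge q^m$, and $E$ is all of $\{0,\dots,q-1\}^m$. Taking $e=(q-1,\dots,q-1)$ gives
\[ m(q-1)\le n|D|=n(q-1-|S|), \]
that is, $\sqrt[n]{q^m}\le q^{1-|S|/(q-1)}$.
\end{IEEEproof}

\begin{remark}
For $C_5=\Gamma(\F_5,\{1,4\})$ we have $D=\{2,3\}$, and the last display reads $4m\le 2n$. The code $\{(z,2z)\}$ meets it with equality. There $P_u(z)=1-(z-u)^4$, and these five functions span the same space as $1,z,\dots,z^4$.
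\end{remark}

\section{Comparison to earlier proofs and the rank bound}
\label{sec:comparison}

Nothing in this section is needed for Theorem~\ref{thm:main}. We keep the notation of its proof.

\subsection{Other routes to the bound}

The proof in~\cite{GR} puts the code in systematic form and builds one polynomial from the $n-m$ check symbols. It reduces this polynomial modulo the ideal of the grid $(S\cup\{0\})^m$, and constructs a second, explicit polynomial with the same values on that grid. It then quotes the low-degree extension lemma to identify the two, and compares degrees. Our proof needs neither the systematic form, the smaller grid, the second polynomial, nor the lemma. Of the reduction, only the substitution $t^q=t$ remains, and its outcome is never computed. The whole argument is about as long as the usual counting proof of the quoted lemma alone.

The proof in~\cite{CFGLS} quotes Jamison's theorem. For hyperplanes, this says that at least $m(q-1)$ affine hyperplanes avoiding the origin are needed to cover $\F_q^m\setminus\{0\}$. It applies to the at most $n|D|$ hyperplanes $(Az)_i=d$, and it carries all of the difficulty. Its short proof in~\cite{BS} (see also~\cite[Remark~2.6]{BCPS}) again reduces a polynomial and then uses a uniqueness lemma to find the degree of the remainder.

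The shortest alternative known to us is a folklore variant of that proof. One notes that the values of $P_0$ have a nonzero sum, and applies the lemma behind the Chevalley--Warning theorem: a polynomial of degree less than $m(q-1)$ sums to zero over $\F_q^m$~\cite[Ch.~I, \S2]{Serre}. To prove the lemma, one factors the sum of each monomial into power sums $\sum_t t^e$, and shows that these vanish for $e<q-1$. This takes one argument for $e=0$, and another for $0<e<q-1$, based on the root bound for polynomials or the cyclicity of $\F_q^*$. Our saving over this route is smaller than over the other two. It consists in dropping the lemma and its case distinction, since we never evaluate a sum or bound a number of roots.

\begin{remark}
Theorem~\ref{thm:main} contains the hyperplane case of Jamison's theorem for even $q$, so any proof of it must establish at least that much. Indeed, $S=\F_q\setminus\{0,1\}$ is symmetric when $q$ is even. Suppose that the hyperplanes $\langle a_i,z\rangle=1$, $1\le i\le n$, cover $\F_q^m\setminus\{0\}$, and let $A$ have rows $a_i$. For every $z\ne0$, some coordinate of $Az$ equals $1$. Thus $A$ has rank $m$ and its image contains no edge of $\Gamma(\F_q,S)^n$. Theorem~\ref{thm:main} now gives $m/n\le 1/(q-1)$.
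\end{remark}

\subsection{General codes inside a subspace}

Blokhuis's argument~\cite{Blokhuis}, transferred to our setting, attaches to each codeword $y$ the polynomial $\prod_i\prod_{d\in D}(x_i-y_i-d)$ in the codeword symbols $x_1,\dots,x_n$. It has degree $|D|$ in each variable, so every zero-error code of length $n$ has at most $(|D|+1)^n$ words. For $C_5$ this gives only $\Theta(C_5)\le 3$. The improvement to $\sqrt5$ for linear codes comes from substituting $x=Az$, which leaves fewer variables and does not raise the total degree. This substitution does not require the code to fill the subspace, so our proof also gives the following.

\begin{cor}
Let $S\subseteq\F_q\setminus\{0\}$ be symmetric. Let $I$ be an independent set of $\Gamma(\F_q,S)^n$, not necessarily linear, that lies in a subspace of dimension $m$. Then $|I|$ is at most the number of $e\in\{0,\dots,q-1\}^m$ with $\sum_j e_j\le n(q-1-|S|)$.
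\end{cor}

\begin{IEEEproof}
Write the subspace as $\{Az:z\in\F_q^m\}$, define $P_u$ and $E$ as before, and let $U=\{u:Au\in I\}$. For $u,z\in U$ we have $P_u(z)\ne0$ exactly when $z=u$. So the $|I|$ functions $P_u$ with $u\in U$ are linearly independent. They lie in the span of the monomials indexed by $E$, whence $|I|\le|E|$.
\end{IEEEproof}

Theorem~\ref{thm:main} is the case in which $I$ is the whole subspace.

\end{document}
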